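# Service Scheduling for Random Requests of Several Sizes: A Sharp Threshold for Piecewise Linear Optimal Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a slotted service facility. In each slot a request arrives with probability $\bar p<1$, has one of $N\ge2$ sizes, and must be finished within two slots. Offering service $s$ in a slot costs $s^2$, and deferring service $x$ costs $dx^2$, where $d>0$. Burra, Singh and Kuri showed that the optimal policy is linear when there is one size, and they computed piecewise linear policies for several sizes. We ask whether the number of linear pieces is finite. We prove that it is finite for all size probabilities with sum $\bar p$ and almost all sizes if and only if $d\ge N-2+\bar p/N$. In this range we also measure the exceptions. When all sizes are shifted by a common amount, the exceptional shifts have Hausdorff dimension at most $\log N/\log\kappa$, where $1/\kappa$ is the slope of the single-size policy. No smaller bound holds for all size probabilities. Finally, for every $d<(N-1)^2/N$, we give probabilities and an open set of sizes for almost all of which the optimal policy for the largest request is linear on no interval.

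**Keywords:** Service Scheduling, Quadratic waiting cost, Markov Decision Process, Piecewise linear policy

## 1. Introduction

Requests at a service facility seldom have a common size. An EV charging station, for example, sees several battery types. The facility can smooth its load by deferring part of a request, but the deferred amount must lie between zero and the size of that request.

For quadratic service and waiting costs and a two-slot deadline, Burra, Singh and Kuri [1] show that these constraints are never active when all requests have one size, and that the optimal policy is then linear. With several sizes the constraints can be active, and they create corners in the policy. Every finite-horizon policy has finitely many corners, and Algorithm 1 of [1] tracks them through value iteration. The authors observe that the iteration usually stops, and they plot piecewise linear policies for two sizes.

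In this work we ask whether the infinite-horizon policy has finitely many pieces at all. This decides whether it can be stored exactly as a finite table. The answer depends on a comparison between the number of sizes and a constant that already appears in the single-size policy of [1].

### 1.1. Related work

The closest work is [1], whose model we use. In [2], the same authors obtain a piecewise linear optimal policy for one size and linear waiting costs, and in [3] they allow several sizes. In [4], they treat fixed waiting costs, which produce discontinuous policies. We know of no earlier criterion for finiteness of the number of pieces in the model of [1].

In [5], the authors show that the deterministic constrained linear quadratic regulator is piecewise affine. In [6], the authors obtain a piecewise affine feedback for a constrained scalar system with multiplicative noise. In our problem the noise is additive and keeps driving the state back to the constraints.

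Two of our ideas come from the theory of saving under a borrowing constraint. There, a constraint makes the consumption function concave, and its effect propagates to earlier periods [7, 8]. We have constraints on both sides, so corners of opposite signs occur and could cancel.

Two other ideas come from expansions in non-integer bases [9]. The covering argument in Lemma 4.2 is a nonlinear form of the gap condition for digit sets in [10]. Following one orbit while a parameter varies is the approach taken to $\beta$-transformations in [11]. In our setting the expanding maps are unknown, because they are built from the optimal cost function.

### 1.2. Our Contribution

1. We locate the corners of the optimal marginal cost. We show that cancellation is possible for only countably many common shifts of the sizes.
2. Given $N$ and $\bar p$, we find the exact range of $d$ in which the optimal policy is piecewise linear for all size probabilities and almost all sizes.
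3. In that range, we find the supremum of the Hausdorff dimension of the set of exceptional shifts.
4. We give conditions under which, for almost all sizes, the policy for the largest request is linear on no interval.

Table 1 summarizes these results.

**Table 1: List of contributions**

| Waiting cost | Optimal policy | Result |
|---|---|---|
| $d\ge N-2+\bar p/N$ | Piecewise linear for all probabilities and almost all sizes | Theorems 4.1(a), 4.2 |
| $d<N-2+\bar p/N$ | For suitable probabilities, not piecewise linear almost everywhere on an open set of sizes | Theorem 4.1(b) |
| $d<(N-1)^2/N$ | If the largest size has probability close to 1, dense corners almost everywhere on an open set of sizes | Theorem 5.1 |

## 2. System Model

### 2.1. Service request model

There are $N\ge 2$ sizes $0<\psi_1<\dots<\psi_N$. Independently in each slot, a request of size $\psi_i$ arrives with probability $p_i>0$. No request arrives with probability $1-\bar p>0$, where $\bar p=\sum_i p_i$. Any part of a request can be deferred to the next slot, where it must be served. We write
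$$m=\sum_i p_i\psi_i,\qquad h=\max_i(\psi_{i+1}-\psi_i).$$

We often fix the probabilities and offsets $0=\theta_1<\dots<\theta_N$, and let $\psi_i=t+\theta_i$ for $t>0$. We call this a *family*, and $t$ the *shift*. The *equally spaced family* has $\theta_i=i-1$. "Almost all" refers to Lebesgue measure.

### 2.2. Cost model

- *Service cost:* a slot in which total service $s$ is offered costs $s^2$.
- *Waiting cost:* deferring an amount $x$ costs $dx^2$, where $d>0$.

### 2.3. Performance Criterion

The facility minimizes its time-average cost. We use the stochastic shortest path formulation of [1, Section 4], in which a slot without a request is terminal. For pending service $x\in[0,\psi_N]$, Bellman's equation is
$$J(\psi_i,x)=\min_{u\in[0,\psi_i]}\Big\{(x+\psi_i-u)^2+dx^2+\sum_j p_jJ(\psi_j,u)+(1-\bar p)(1+d)u^2\Big\}.\tag{1}$$
Its right side is a contraction with factor $\bar p$, so it has a unique bounded solution. We will see that the minimizer $\pi_i(x)$ is also unique. We call $(\pi_1,\dots,\pi_N)$ *the optimal policy*.

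The policy is *piecewise linear* if every $\pi_i$ has finitely many affine pieces on $[0,\psi_N]$. For a given family, $E$ denotes the set of shifts at which it is not piecewise linear.

The *slopes* of a function are its difference quotients. A *corner* is a point at which both one-sided derivatives exist and differ.

## 3. Optimal Scheduling

### 3.1. Optimal Policy

For $q\in(0,1)$, let
$$a_\infty(q)=\frac{d+\sqrt{d^2+4(1+d-q)}}{2}.$$
This is the positive solution of $z-1+q/(1+z)=d$. The left side of this equation increases with $z\ge0$. Hence $a_\infty(q)>d$, and
$$1+a_\infty(q)\ge N\iff d\ge N-2+q/N.\tag{2}$$
We set
$$a=a_\infty(\bar p),\qquad \kappa=1+a,\qquad \hat\kappa=1+a_\infty(p_N),\qquad \mu=\min\{d,1-\bar p\}.$$
Note that $\hat\kappa>\kappa$. By [1, Theorem 3.1], $1/\kappa$ is the slope of the optimal policy for a single size.

Let $\mathcal G$ be the set of functions $g:\mathbb R\to\mathbb R$ that have slopes in $[a,1+d]$ and for which $g(x)-(1+d)x$ is bounded. For $g\in\mathcal G$, define
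$$T_i(y)=y+g(y)-\psi_i,\qquad \pi_i(x)=\min\{\max\{T_i^{-1}(x),0\},\psi_i\},\tag{3}$$
$$(\Phi g)(x)=(1+d)x+m-\sum_i p_i\pi_i(x).\tag{4}$$

**Lemma 3.1.**

(a) $\Phi$ is a contraction of $\mathcal G$ in the uniform metric. Its fixed point $g$ depends continuously on the sizes, and (3) with this $g$ is the optimal policy.

(b) $g(0)\ge am/\kappa$, and $(\psi_N-m)/(1+d)\le g^{-1}(\psi_N)<\psi_N$.

(c) On $[0,\psi_N]$, we have $\pi_N=T_N^{-1}$ and $0<\pi_N<\psi_N$, and every $T_i$ has slopes at most $\hat\kappa$.

*Proof.* See Appendix A.1. ∎

From now on $g$ is this fixed point. Thus $2g(u)$ is the marginal future cost of deferring $u$. We define
$$\ell_i=T_i(0),\qquad r_i=T_i(\psi_i)=g(\psi_i),\qquad x_-=g^{-1}(\psi_1),\qquad x_+=g^{-1}(\psi_N).$$
A request of size $\psi_i$ is served at once when $x\le\ell_i$, and is wholly deferred when $x\ge r_i$. By (3),
$$T_1(y)-y\text{ has the sign of }y-x_-,\qquad T_N(y)-y\text{ has the sign of }y-x_+.\tag{5}$$

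### 3.2. Corners of the Optimal Policy

Corners originate at the points $\ell_i$ and $r_i$, and the maps $T_i$ copy them to other states. We describe this process through orbits.

An *orbit* with word $(i_1,\dots,i_n)$, $n\ge1$, is a sequence $y_k=T_{i_k}(y_{k-1})$, $1\le k\le n$. A *lower* orbit starts at $y_0=0$, and an *upper* orbit starts at $y_0=\psi_{i_1}$. An orbit is a *chain* if
$$0<y_k<\psi_{i_{k+1}}\quad(1\le k<n),\qquad 0<y_n<\psi_N.$$
Initial segments of chains are chains. Since $y_{k+1}<r_1$ implies $y_k<\psi_{i_{k+1}}$, an orbit is a chain whenever
$$y_1,\dots,y_n\in(0,\psi_N)\quad\text{and}\quad y_2,\dots,y_n<r_1.\tag{6}$$

Let $B$ be the set of endpoints of chains. We call the sizes *resonant* if a lower and an upper orbit have the same endpoint, or if some orbit has $y_k=y_n$ with $1\le k<n$.

The next lemma shows that a shift moves lower and upper orbits in opposite directions, at exponentially growing speeds. Superscripts indicate the shift.

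**Lemma 3.2.** Fix a family and $t,s>0$.

(a) For all $y$ and $i$,
$$T_i^t(y)-s\le T_i^{t+s}(y)\le T_i^t(y)-(1-\bar p)s,\qquad T_i^{t+s}(y+s)\ge T_i^t(y)+(1+d)s.$$

(b) Fix a word. Put $D_k=y_k(t)-y_k(t+s)$ for its lower orbit, and $D_k=y_k(t+s)-y_k(t)-s$ for its upper orbit. Let $\lambda\ge\kappa$ be a lower bound on the slopes of the maps $T_i^{t+s}$; the value $\lambda=\kappa$ is always allowed. Then
$$D_k\ge\lambda D_{k-1}+\mu s,\qquad\text{and so}\qquad D_n\ge\mu\lambda^{n-1}s.$$

*Proof.* See Appendix A.2. ∎

**Theorem 3.1.**

(a) Every $\pi_i$ is affine on each open subinterval of $(0,\psi_N)$ that misses $B$. In particular, the optimal policy is piecewise linear if chains have bounded length.

(b) Suppose the sizes are not resonant. Then the corners of $g$ in $(0,\psi_N)$ are exactly the points of $B$, and the optimal policy is piecewise linear only if chains have bounded length.

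(c) Every family has at most countably many resonant shifts.

*Proof.* See Appendix A.3. ∎

## 4. The Threshold for Piecewise Linear Policies

There are $2N^n$ orbits of length $n$, and their endpoints move at speed at least $\mu\kappa^{n-1}$ as the shift varies. So long chains are rare when $\kappa>N$. We show that this comparison is sharp, and we settle the case of equality.

We say that *the constraints bind* if $x_-<0$ or $r_1<x_+$.

**Lemma 4.1.** Every family has a shift $t^*>0$ with the following properties.

(a) At $t^*$ we have $x_-\ge0$ and $r_1\ge x_+$, with at least one equality. Any of these inequalities that is an equality at $t^*$ fails for all $t<t^*$. So the constraints bind for all $t<t^*$.

(b) For each $t>t^*$, chains have bounded length.

(c) Each $t<t^*$ has a neighbourhood on which the slopes of all the $T_i$ are bounded below by some $\lambda>\kappa$.

*Proof.* See Appendix A.4. ∎

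**Lemma 4.2.** Suppose that the constraints bind and that
$$h<\min\{x_+,r_1\}-\max\{x_-,0\}.\tag{7}$$
Then there are chains of every length. Both hypotheses hold if
$$\max\{\psi_1,h\}<\frac{am}{\kappa}\quad\text{and}\quad h<\frac{\psi_N-m}{1+d}.\tag{8}$$

*Proof.* See Appendix A.5. ∎

Our main result is as follows.

**Theorem 4.1.** Let $d^*=N-2+\bar p/N$.

(a) Let $d\ge d^*$. Then $E$ has measure zero for all probabilities with sum $\bar p$ and every family, and the optimal policy is piecewise linear for almost all sizes. If $d>d^*$, the number $\nu(t)$ of chains also satisfies
$$\int_0^\tau\nu(t)\,dt\le\frac{2N\kappa(\tau+\theta_N)}{\mu(\kappa-N)}\qquad(\tau>0).$$
Each $\pi_i$ has at most $\nu(t)+1$ pieces.

(b) Let $d<d^*$. Take any probabilities with $d<N-2+p_N/N$, which holds when $p_N$ is close enough to $\bar p$. Then there is a nonempty open set of size vectors for almost all of which the optimal policy is not piecewise linear.

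*Proof.* See Appendix A.6. ∎

When $d\le N-2$, part (b) applies to all probabilities. Also, (8) holds for every sufficiently fine discretization of a size distribution with support $[0,\Psi]$. Such a discretization therefore has a piecewise linear optimal policy only if it is resonant.

**Remark 4.1.** Exact value iteration, on which Algorithm 1 of [1] is based, computes $g_k=\Phi g_{k-1}$ from $g_0(x)=(1+d)x$. A uniform limit of continuous functions with at most $M$ affine pieces has at most $M$ pieces. So whenever the optimal policy is not piecewise linear, the number of pieces of $g_k$ tends to infinity and the iteration never reaches a fixed point.

The words "almost all" cannot be removed from Theorem 4.1(a), however large $d$ is.

**Theorem 4.2.** Let $d\ge d^*$. For every family, $\dim_H E\le\log N/\log\kappa$. For the equally spaced family, $\dim_H E\ge\log N/\log\hat\kappa$. Consequently, over all families and all probabilities with sum $\bar p$,
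$$\sup\dim_H E=\frac{\log N}{\log\kappa}.$$

*Proof.* See Appendix A.7. ∎

## 5. Policies That Are Nowhere Linear

A policy with infinitely many corners may still be linear on some intervals. We now show that even this can fail. For fixed probabilities, let $U$ be the open set of size vectors satisfying
$$x_-<0,\qquad h<x_+<r_1.\tag{9}$$
The maps $T_i$ are not smooth, so we control their distortion through concavity.

**Lemma 5.1.** Fix a family, a compact interval $I$ of shifts, and a number $R$ with $x_+<R<r_1$ for all $t\in I$. Then $g^t(x)$ is jointly concave in $(x,t)\in[0,R]\times I$.

*Proof.* See Appendix A.8. ∎

**Theorem 5.1.**

(a) In every family, the corners of $\pi_N$ are dense in $[0,\psi_N]$ for almost every shift satisfying (9). The same holds for almost every size vector in $U$.

(b) $U$ is nonempty if $d<N-2+p_N/N$ and $p_N(1+a^2)>1$. If $d<(N-1)^2/N$, both conditions hold when $p_N$ is close enough to $1$.

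*Proof.* See Appendix A.9. ∎

The constant $(N-1)^2/N=N-2+1/N$ is best possible. If $d$ is at least this large, Theorem 4.1(a) applies for every $\bar p<1$.

## 6. Numerical Evaluation

We evaluate our bounds at $d=1$ and $\bar p=0.9$, the values used for several sizes in [1]. Here $a\approx1.662$ and $\kappa\approx2.662$.

*Two sizes.* We have $d^*=0.45$. Multiplying both sizes by a constant only rescales the policy, so the equally spaced family covers every ratio $\psi_2/\psi_1$. The policy is piecewise linear for almost every ratio, which agrees with the observations in [1]. For their probabilities $(p_1,p_2)=(0.2,0.7)$, we have $\hat\kappa\approx2.745$. The exceptional ratios then form a set of Hausdorff dimension between $0.68$ and $0.71$.

*Three sizes.* Now $d=N-2$. For every choice of probabilities, the policy fails to be piecewise linear on a set of size vectors of positive measure.

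*Five sizes.* Take $p_i=0.18$ and sizes $t,t+1,\dots,t+4$ with $1/2\le t\le5/2$. Lemma 3.1(b) gives
$$g(0)\ge0.56(t+2)>t,\qquad x_+\ge1.1>h.$$
Since the slopes of $g$ are at least $a>1.66$, we also have
$$x_+\le\frac{0.44t+2.88}{1.66}<2.22t+1.12\le r_1.$$
Thus (9) holds. For almost every such $t$, the policy for the largest request is linear on no interval.

## 7. Conclusion

We examined the number of linear pieces of the optimal policy for two-slot scheduling with quadratic costs and $N$ request sizes. It is finite for all probabilities with sum $\bar p$ and almost all sizes exactly when $d\ge N-2+\bar p/N$ (Theorem 4.1). In this range we found the sharp bound on the dimension of the exceptional shifts (Theorem 4.2). We also gave conditions under which corners are dense (Theorem 5.1).

Our threshold is sharp over all probability vectors with a given sum. For one prescribed vector, Theorem 4.1 leaves undecided the range $N-2+p_N/N\le d<N-2+\bar p/N$, whose length is less than $1/N$.

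## Appendix

### A.1. Proof of Lemma 3.1

(a) The space $\mathcal G$ is complete. For any $g\in\mathcal G$, each $\pi_i$ is bounded and has slopes in $[0,1/\kappa]$. Since $1+d-\bar p/\kappa=a$, we get $\Phi g\in\mathcal G$.

Changing $g$ by at most $\epsilon$ changes $T_i^{-1}$, and hence $\pi_i$, by at most $\epsilon/\kappa$. So $\Phi$ is a contraction with factor $\bar p/\kappa$. Changing each size by at most $\epsilon$ changes $\Phi g$ by at most $2\epsilon$. The fixed point then changes by at most $2\epsilon/(1-\bar p/\kappa)$.

Let $g$ be the fixed point, and put $G(u)=2\int_0^u g$. The function $u\mapsto(x+\psi_i-u)^2+G(u)$ is strictly convex, with derivative $2(T_i(u)-x)$. Its unique minimizer on $[0,\psi_i]$ is therefore $\pi_i(x)$. By the envelope theorem, the minimum value $V_i(x)$ has derivative $2(x+\psi_i-\pi_i(x))$. Comparing derivatives and using $g=\Phi g$, we obtain
$$(1+d-\bar p)x^2+\sum_i p_iV_i(x)=G(x)+C$$
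for a constant $C$. Substitution shows that $J(\psi_i,x)=dx^2+V_i(x)+C/(1-\bar p)$ solves (1), with minimizer $\pi_i(x)$.

(b) By (4),
$$(1+d)x\le g(x)\le(1+d)x+m.\tag{10}$$
This gives the bounds on $g^{-1}(\psi_N)$, and also $g(0)\ge0$. By (3),
$$\pi_i(0)\le\max\{\psi_i-g(0),0\}/\kappa\le\psi_i/\kappa.\tag{11}$$
Hence $g(0)\ge m-m/\kappa=am/\kappa$.

(c) By (10), $T_N(0)\le m-\psi_N<0$ and $T_N(\psi_N)>\psi_N$. This proves the claims about $\pi_N$.

Let $A$ be the supremum of the slopes of $g$ on $[0,\psi_N]$. On this interval $\pi_N$ has slopes at least $1/(1+A)$, and the other $\pi_i$ are nondecreasing. So (4) gives $A\le1+d-p_N/(1+A)$, which means $A\le a_\infty(p_N)$. ∎

### A.2. Proof of Lemma 3.2

(a) Tildes refer to the shift $t+s$. Suppose $f,\tilde f\in\mathcal G$ satisfy, for all $x$,
$$\tilde f(x)\le f(x)+\bar ps,\qquad \tilde f(x+s)\ge f(x)+(1+d)s.\tag{12}$$
The maps built from them by (3) satisfy $\tilde T_i(y)\le T_i(y)$ and $\tilde T_i(y+s)\ge T_i(y)+s$. Inverting and truncating gives
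$$\tilde\pi_i(x)\ge\pi_i(x),\qquad \tilde\pi_i(x+s)\le\pi_i(x)+s.$$
Since $\tilde m=m+\bar ps$, the pair $(\Phi f,\tilde\Phi\tilde f)$ again satisfies (12).

Starting from $f(x)=\tilde f(x)=(1+d)x$ and iterating, we find that $(g^t,g^{t+s})$ satisfies (12). This gives the second and third inequalities. The first follows from the third, because $T_i^{t+s}$ has slopes at most $2+d$.

(b) We have $D_0=0$. Suppose $D_{k-1}\ge0$, and write $i=i_k$. For the lower orbit,
$$y_k(t+s)=T_i^{t+s}\big(y_{k-1}(t)-D_{k-1}\big)\le y_k(t)-(1-\bar p)s-\lambda D_{k-1}.$$
For the upper orbit,
$$y_k(t+s)=T_i^{t+s}\big(y_{k-1}(t)+s+D_{k-1}\big)\ge y_k(t)+(1+d)s+\lambda D_{k-1}.$$
The claim follows by induction. ∎

### A.3. Proof of Theorem 3.1

Let $\operatorname{osc}(f,K)$ be the diameter of the set of slopes of $f$ on an open interval $K$. Suppose $K$ contains none of the points $\ell_i,r_i$. For each $i$, either $\pi_i$ is constant on $K$, or $K\subset(\ell_i,r_i)$. In the second case, the slopes of $\pi_i$ on $K$ are the numbers $1/(1+\gamma)$, where $\gamma$ is a slope of $g$ on $\pi_i(K)$. So (4) gives
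$$\operatorname{osc}(g,K)\le\frac1{\kappa^2}\sum_{i:\,K\subset(\ell_i,r_i)}p_i\operatorname{osc}(g,\pi_i(K)).\tag{13}$$

(a) Let $K\subset(0,\psi_N)$ miss $B$. It contains no $\ell_i$ or $r_i$, since such a point would end a chain of length one. If $K\subset(\ell_i,r_i)$, then the open interval $\pi_i(K)\subset(0,\psi_i)$ also misses $B$. Otherwise, appending the letter $i$ would give a chain ending in $K$.

Take the supremum in (13) over all such $K$. Since $\bar p/\kappa^2<1$, this supremum is zero. Hence $g$ is affine on every such interval. It follows that each $\pi_i$ is affine on $K$.

(b) Apply (13) to $K=(x,x+\epsilon)$, let $\epsilon\downarrow0$, and take the supremum over $x\in\mathbb R$. This shows that $\operatorname{osc}(g,(x,x+\epsilon))\to0$ for every $x$. So the right derivative $g'_+$ exists everywhere. The same argument applies to the left derivative $g'_-$.

Put $\Delta=g'_+-g'_-$. Differentiating (4) from both sides gives
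$$\Delta(x)=-\sum_{i:\,\ell_i=x}\frac{p_i}{1+g'_+(0)}+\sum_{i:\,r_i=x}\frac{p_i}{1+g'_-(\psi_i)}+\sum_{i:\,\ell_i<x<r_i}w_i(x)\,\Delta(\pi_i(x)),$$
where
$$w_i(x)=\frac{p_i}{\big(1+g'_+(\pi_i(x))\big)\big(1+g'_-(\pi_i(x))\big)}\in\Big(0,\frac{p_i}{\kappa^2}\Big].$$
Substitute this identity into itself repeatedly. After $n$ steps the remainder is at most $(\bar p/\kappa^2)^n\sup|\Delta|$ in absolute value, which tends to zero.

For $x\in(0,\psi_N)$, we thus obtain $\Delta(x)$ as a series with one term for each chain ending at $x$. Lower chains give strictly negative terms, and upper chains give strictly positive terms. Without resonance, all the terms at $x$ have the same sign. Hence $\Delta(x)\ne0$ exactly when $x\in B$.

Without resonance, a chain of length $n$ also contains $n$ distinct points of $B$. So chains of unbounded length give $g$ infinitely many corners. By (4), the policy is then not piecewise linear.

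(c) By Lemma 3.2(b), endpoints of lower orbits strictly decrease with $t$, and endpoints of upper orbits strictly increase. So a given lower orbit and a given upper orbit share an endpoint for at most one $t$.

For $k<n$ we have $D_n>D_k$. So $y_n-y_k$ is strictly monotone in $t$ and has at most one zero. There are countably many words, and the claim follows. ∎

### A.4. Proof of Lemma 4.1

(a) By (5), $-\ell_1$ has the sign of $x_-$, and $T_N(r_1)-r_1$ has the sign of $r_1-x_+$. Both quantities are continuous in $t$ and increase at rate at least $\mu$. This is Lemma 3.2(b) for the lower orbit with word $(1)$ and the upper orbit with word $(1,N)$.

For small $t$, Lemma 3.1(b) gives $\ell_1\ge ap_N\theta_N/\kappa-t>0$. Therefore $\min\{-\ell_1,\,T_N(r_1)-r_1\}$ has a unique zero $t^*>0$, and (a) holds.

(b) For $t>t^*$ we have $\ell_i\le\ell_1<0$, so there are no lower chains. An upper orbit has $y_1\ge r_1>x_+$, and inductively
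$$y_{k+1}-x_+\ge T_N(y_k)-x_+\ge\kappa(y_k-x_+).$$
It exceeds $\psi_N$ within a number of steps that does not depend on the word.

(c) Put $e(x)=g'_+(x)-a\in[0,1)$. By (4),
$$e(x)=\sum_i p_i\big(1/\kappa-(\pi_i)'_+(x)\big).$$
If $\ell_i\le x<r_i$, the $i$th term is $p_ie(u)/(\kappa(\kappa+e(u)))$, where $u=\pi_i(x)$. Otherwise it is $p_i/\kappa$. With $c=\min_i p_i/(\kappa(\kappa+1))$, we obtain
$$e(x)\ge c\,e(\pi_i(x))\ \text{ for all }x,i,\qquad e(x)\ge c\ \text{ for }x\notin[\ell_1,r_1].\tag{14}$$

Each $\pi_i$ maps $\mathbb R$ into $[0,\psi_N]$ and is a contraction with factor $1/\kappa$. Let $t<t^*$. If $x_-<0$, the fixed point of $\pi_1$ is $0<\ell_1$. If $r_1<x_+$, the fixed point of $\pi_N$ is $x_+>r_1$. In either case, there are $i$ and $L$ such that the $L$-fold iterate of $\pi_i$ maps all of $\mathbb R$ outside $[\ell_1,r_1]$. By continuity, $i$ and $L$ can be chosen to work for all nearby shifts.

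For these shifts, (14) gives $e\ge c^{L+1}$ everywhere. Since $g$ is Lipschitz, we may take $\lambda=\kappa+c^{L+1}$. ∎

### A.5. Proof of Lemma 4.2

Put $\alpha=\max\{x_-,0\}$ and $\beta=\min\{x_+,r_1\}$. Let $y\in[\alpha,\beta]\cap(x_-,x_+)$. By (5), $T_1(y)>\alpha$ and $T_N(y)<\beta$. Let $i$ be the largest index with $T_i(y)>\alpha$. If $i<N$, then
$$T_i(y)\le T_{i+1}(y)+h\le\alpha+h<\beta.$$
So $T_i(y)\in(\alpha,\beta)$ in all cases, and the step can be repeated indefinitely.

If $x_-<0$, start this procedure at $y_0=0=\alpha$. If $r_1<x_+$, start it at $y_1=T_1(\psi_1)=r_1=\beta$. The resulting orbits satisfy (6), so they are chains.

Now assume (8). Lemma 3.1(b) gives $g(0)>\psi_1$, so $x_-<0$. It also gives $r_1>g(0)>h$ and $x_+>h$. Hence (7) holds. ∎

### A.6. Proof of Theorem 4.1

Orbits depend continuously on the sizes, and chains are defined by strict inequalities. So the size vectors with chains of every length form a Borel set, as do the resonant size vectors. By Fubini's theorem, a Borel set of size vectors is null if it meets every family in a null set of shifts.

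(a) Let $I$ be a bounded interval of shifts on which $\psi_N\le\Psi$ and the slopes of the $T_i$ are at least $\lambda\ge\kappa$. By Lemma 3.2(b), a given orbit of length $n$ ends in $(0,\Psi)$ only on an interval of shifts of length at most $\Psi/(\mu\lambda^{n-1})$. Hence
$$\{t\in I:\text{there is a chain of length }n\}\ \text{ is covered by }2N^n\text{ intervals of length }\frac{\Psi}{\mu\lambda^{n-1}}.\tag{15}$$
If $\lambda>N$, the total length tends to zero. Chains then have bounded length for almost every $t\in I$.

By (2), $d\ge d^*$ means $\kappa\ge N$. Lemma 4.1(c) lets us cover $(0,t^*)$ by countably many intervals with $\lambda>N$. Lemma 4.1(b) handles $t>t^*$. So chains have bounded length for almost every shift, and hence for almost every size vector. Theorem 3.1(a) gives the first claims and the bound $\nu(t)+1$ on the number of pieces.

If $d>d^*$, take $I=(0,\tau]$ and $\lambda=\kappa>N$. Summing over all orbits gives
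$$\int_0^\tau\nu(t)\,dt\le\sum_{n\ge1}\frac{2N^n(\tau+\theta_N)}{\mu\kappa^{n-1}}=\frac{2N\kappa(\tau+\theta_N)}{\mu(\kappa-N)}.$$

(b) By (2), $\hat\kappa<N$. Take the equally spaced family, for which $h=1$. At $t^*$ we have $[x_-,x_+]\subset[0,\psi_N]$ and $g(x_+)-g(x_-)=N-1$. So Lemma 3.1(c) gives
$$x_+-x_-\ge\frac{N-1}{\hat\kappa-1}>1.\tag{16}$$
At $t^*$, the right side of (7) equals $x_+-x_-$. Thus (7) holds for shifts slightly below $t^*$, where the constraints also bind.

These are open conditions. So the hypotheses of Lemma 4.2 hold on a nonempty open set of size vectors. By Theorem 3.1(b), the policy is not piecewise linear at any non-resonant vector in this set. By Theorem 3.1(c), almost every vector is non-resonant. ∎

### A.7. Proof of Theorem 4.2

The upper bound follows from Theorem 3.1(a) and (15) with $\lambda=\kappa$. The formula for the supremum follows from the two bounds, since $\hat\kappa\to\kappa$ as $p_N\to\bar p$.

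For the lower bound, take the equally spaced family. Since $a\ge N-1$, we have $x_+-x_-\le1$. Fix $L\ge3$, and put $\eta=(2+d)^{-L}$. Let $\Omega$ be the set of sequences $\omega=(\omega_1,\omega_2,\dots)$ in $\{1,\dots,N\}$ with
$$\omega_{jL+1}=1,\qquad \omega_{jL+2}=N\qquad\text{for all }j\ge0.$$
We attach to each $\omega$ a shift that has chains of every length, and then show that these shifts are well separated.

*Step 1: the tail of the chain.* The maps $P_i=T_i^{-1}$ have slopes in $[1/(2+d),1/\kappa]$ and satisfy $P_i(x)=P_1(x+i-1)$. Since $P_1$ fixes $x_-$ and $P_N$ fixes $x_+$, each $P_i$ maps $[x_-,x_+]$ into itself. For $k\ge0$, define
$$\xi_k(\omega,t)=\lim_{n\to\infty}P_{\omega_{k+1}}\circ\dots\circ P_{\omega_n}(x_+).$$
The convergence is uniform in $t$, so $\xi_k$ is continuous in $t$. Also $\xi_{k+1}=T_{\omega_{k+1}}(\xi_k)$.

For $x\in[x_-,x_+]$,
$$P_i(x)-x_-\ge\frac{x-x_-}{2+d},\qquad P_N(x)-x_-\ge\frac1{2+d}.$$
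Any $L$ consecutive letters of $\omega$ include an $N$, so $\xi_k\ge x_-+\eta$. They also include a $1$, and the symmetric argument gives $\xi_k\le x_+-\eta$.

Let $Q=[x_-(t^*)+\eta/2,\ x_+(t^*)-\eta/2]$. Its length is at most $1-\eta$. By Lemma 4.1(a) and continuity, there is $s_0\in(0,t^*)$ such that, for all $t\in[t^*-s_0,t^*]$, all $\omega$ and all $k$,
$$\xi_k(\omega,t)\in Q\subset(0,\min\{r_1,\psi_N\}).$$

*Step 2: the head of the chain.* Choose $M\ge2$ with $\mu\kappa^{M-1}s_0>1$. We select an orbit of length $M$ as follows.

- If $x_-(t^*)=0$, take the lower orbit with word $(1,\dots,1)$. Then $y_M(t^*)=x_-(t^*)$.
- Otherwise $r_1=x_+$ at $t^*$. Take the upper orbit with word $(1,N,\dots,N)$. Then $y_M(t^*)=x_+(t^*)$.

By Lemma 3.2(b), $y_M(t)$ moves from one side of $Q$ to the other as $t$ decreases from $t^*$ to $t^*-s_0$. So for each $\omega$ we can choose $t_\omega\in(t^*-s_0,t^*)$ with $y_M(t_\omega)=\xi_0(\omega,t_\omega)$.

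At the shift $t_\omega$, continue the orbit with the letters of $\omega$. Then $y_{M+k}=\xi_k\in Q$ for all $k\ge0$. Lemma 4.1(a) and (5) give $0<y_1<\dots<y_M$ in the first case, and $x_+>r_1=y_1>\dots>y_M$ in the second. Thus (6) holds at every length. By Theorem 3.1(b), $t_\omega\in E$ unless it is resonant.

*Step 3: separation.* Suppose $\omega$ and $\omega'$ first differ at position $n$. Label them so that $t=t_\omega\ge t'=t_{\omega'}$, and let $y_k$ and $y'_k$ be the two orbits. All their points lie in $[0,\psi_N(t)]$. For $y,y'$ in this interval, Lemmas 3.1(c) and 3.2(a) give
$$|T_i^t(y)-T_i^{t'}(y')|\le\hat\kappa|y-y'|+(t-t').$$
Since $|y_0-y_0'|\le t-t'$, induction gives $|y_k-y_k'|\le(t-t')\sum_{j=0}^k\hat\kappa^j$ for $k<M+n$.

At $k=M+n$, the two orbits use letters $i\ne i'$, and both land in $Q$. Therefore
$$1\le|i-i'|\le|y_k-y'_k|+|T_i^t(y_{k-1})-T_i^{t'}(y'_{k-1})|\le1-\eta+(t-t')\sum_{j=0}^{M+n}\hat\kappa^j.$$
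As $\hat\kappa\ge2$, this yields
$$|t_\omega-t_{\omega'}|\ge\eta\,\hat\kappa^{-M-1}\,\hat\kappa^{-n}.\tag{17}$$

*Step 4: dimension.* Give $\Omega$ the metric $\hat\kappa^{-n}$, where $n$ is the first position of disagreement. By (17), the map $t_\omega\mapsto\omega$ is well defined and Lipschitz. Hence $\dim_H\{t_\omega:\omega\in\Omega\}\ge\dim_H\Omega$.

We use the mass distribution principle [12]: if a probability measure gives mass at most $C\rho^\sigma$ to every set of diameter $\rho$, then the space has Hausdorff dimension at least $\sigma$. Choose the free letters of $\omega$ independently and uniformly. Each prefix of length $n$ then has probability at most $N^{2-n(1-2/L)}$. So
$$\dim_H\Omega\ge\Big(1-\frac2L\Big)\frac{\log N}{\log\hat\kappa}.$$
Removing the countably many resonant shifts does not affect this bound. Letting $L\to\infty$ completes the proof. ∎

### A.8. Proof of Lemma 5.1

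Bars over $x$, $t$ and $u$ denote midpoints. Let $\delta\ge0$ be the supremum of
$$\tfrac12\big(g^t(x)+g^{t'}(x')\big)-g^{\bar t}(\bar x)$$
over $(x,t),(x',t')\in[0,R]\times I$. It is finite by compactness.

Put $u=\pi_i^t(x)$ and $u'=\pi_i^{t'}(x')$. Since $R>x_+$, we have $T_i(R)\ge T_N(R)>R$, and so $u,u'\in[0,R]$. Since $R<r_1$, the upper constraint is inactive, and so $T_i^t(u)\ge x$ and $T_i^{t'}(u')\ge x'$. Averaging gives $T_i^{\bar t}(\bar u)\ge\bar x-\delta$. As $\bar u\ge0$, it follows that
$$\pi_i^{\bar t}(\bar x)\le\bar u+\delta/\kappa.$$
The mean $m$ is affine in $t$, so (4) now gives $\delta\le\bar p\delta/\kappa$. Hence $\delta=0$. A continuous midpoint concave function is concave. ∎

### A.9. Proof of Theorem 5.1

(a) Fix a family and an open interval $K$ with rational endpoints. Let $Z$ be the Borel set of shifts at which (9) holds, the closure of $K$ lies in $(0,\psi_N)$, and $B\cap K=\emptyset$. We show that no $t_0\in Z$ is a density point of $Z$.

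*Step 1: a target near $x_+$.* At $t_0$, choose $R$ with $x_+<R<\min\{r_1,\psi_N\}$, and choose $x\in K$. The iterates of $x$ under $\pi_N$ stay in $(0,\psi_N)$ and converge to $x_+\in(h,R)$. So some iterate $z$, say the $L$th, lies in $(h,R)$. By Lemma 3.1(c), applying $T_N$ to $z$ retraces these iterates back to $x$.

By continuity, there are $z'\in(h,z)$ and $s_0\in(0,t_0)$ such that the following hold for all $t\in I=[t_0-s_0,t_0]$:

- $x_+<R<\min\{r_1,\psi_N\}$;
- any chain ending in $[z',z]$ extends, by $L$ copies of the letter $N$, to a chain ending in $K$.

*Step 2: chains that sweep up to the target.* At $t_0$, every $y\in[0,h]$ satisfies $T_1(y)>0$ and $T_N(y)<h$, by (5) and (9). The largest $i$ with $T_i(y)>0$ therefore has $T_i(y)\le h$. Starting from $0$, we obtain an infinite word whose lower orbit satisfies $y_k(t_0)\in(0,h]$ for all $k\ge1$.

Keep this word fixed. By Lemma 3.2(b), for all large $n$ there is $s_n\in(0,s_0]$ with $y_n(t_0-s_n)=z$, and $s_n\to0$.

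Let $t\in[t_0-s_n,t_0]$. By monotonicity in $t$, the points $y_1(t),\dots,y_n(t)$ are positive and $y_n(t)\le z<R$. All of them are below $R$, because $y\ge R$ implies $T_i(y)\ge T_N(y)>y$. By (6), this orbit is a chain.

*Step 3: a fixed fraction of shifts hits the target.* The function $g^t(x)$ increases with $x$ and is jointly concave on $[0,R]\times I$, by Lemma 5.1. By induction on $k\le n$, each $y_k(t)$ is concave on $[t_0-s_n,t_0]$. So for $\sigma\in[z'/z,1]$,
$$z\ge y_n(t_0-\sigma s_n)\ge\sigma z+(1-\sigma)y_n(t_0)\ge z'.$$
By Step 1, none of these shifts belongs to $Z$. Thus $Z$ misses at least the fraction $1-z'/z$ of $[t_0-s_n,t_0]$ for all large $n$. So $t_0$ is not a density point of $Z$.

Almost every point of a measurable set is a density point of it, by the Lebesgue density theorem. Hence $Z$ is null. There are countably many intervals $K$, so $B$ is dense in $(0,\psi_N)$ for almost every shift satisfying (9). By Fubini's theorem, as in Appendix A.6, the same holds for almost every vector in $U$.

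Discard the resonant sizes. By Theorem 3.1(b), $g$ then has dense corners in $(0,\psi_N)$. By Lemma 3.1(c), so does $\pi_N=T_N^{-1}$.

(b) Take the equally spaced family. By Appendix A.4, there is a unique shift at which $\ell_1=0$, that is, $g(0)=\psi_1$ and $x_-=0$. At this shift, (4) and (11) give
$$\psi_1\ge p_N\big(\psi_N-\pi_N(0)\big)\ge p_N\,\frac{a\psi_N+\psi_1}{\kappa}.$$
Rearranging, $\psi_N-\psi_1\le\kappa\psi_1(1-p_N)/(ap_N)$. The slopes of $g$ are at least $a$, and $p_N(1+a^2)>1$. Therefore
$$x_+\le\frac{\psi_N-\psi_1}{a}\le\kappa\psi_1\,\frac{1-p_N}{a^2p_N}<\kappa\psi_1\le r_1.$$
So this shift is $t^*$. Since $d<N-2+p_N/N$, inequality (16) holds and gives $x_+>1=h$. Hence (9) holds for shifts slightly below $t^*$.

Finally, let $d<(N-1)^2/N=N-2+1/N$. Since $a>d>0$, both conditions in (b) hold when $p_N$ is close enough to $1$. ∎
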